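# Heritable Evolvability: Rigidity of Regular Transmission Functions under Gaussian Mutation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A suitable encoding lets one round of blind mutation produce essentially any distribution of behaviors. This paper asks how much of that freedom can be inherited. A *transmission function* gives the law of a child's behavior in terms of its parent's. We call it *sustainable* if encodings of unrestricted size can follow it for arbitrarily many generations with arbitrarily small error. We study *regular* transmission functions, those that converge to an equilibrium and are compact as operators. Under any additive mutation, almost none on a finite set of three or more behaviors is sustainable. Under isotropic Gaussian mutation, the inherited part of a sustainable one is a reversible diffusion, up to a symmetry. When a single statistic determines the offspring distribution, we give a complete classification for Gaussian mutation. Either nothing is inherited, or the inherited trait is, up to relabeling and reflection, a Hermite, Laguerre or Jacobi chain with integer dimension parameters. All of these occur.

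## 1 Introduction

A long-standing aim of evolutionary computation is to find representations in which blind mutation yields useful variation. Evolvability ES [1] trains neural networks so that their Gaussian mutants behave as diversely as possible. Its supplement constructs a network whose mutants switch between any two given continuous policies, and asks how much more can be packed into one genome. The strongest published answer we know is due to Meyerson, Qiu and Miikkulainen [2]. With an expressive encoding, one simple mutation can approximate any distribution on finitely many phenotypes.

These results concern a single generation. Evolvability is wanted for the generations that follow, and biologists define it as the capacity to generate *heritable* variation [3]. Suppose, then, that we prescribe for each behavior the distribution of behaviors its offspring should have. Can some encoding keep to that rule in the children, in the grandchildren, and onward?

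This paper shows that it rarely can, however large the genome. All results assume that the rule is regular in the sense of section 3.1.

- Under any additive mutation operator, including bit flips, a sustainable rule is a normal operator (Theorem 1).
- Under Gaussian mutation, a sustainable rule splits into a reversible diffusion, a symmetry, and noise that is not inherited (Theorem 2).
- Under Gaussian mutation, if one statistic determines the offspring distribution, exactly three families of rules with any inheritance are sustainable (Theorem 3).

The third result is the main one. It assumes no continuity of the rule or of the encoding.

The proof joins three ideas. Additive mutations commute, so a genome cannot record their order, and this forces normality. Gaussian averaging bounds all derivatives independently of the dimension, so differential identities survive as the genome grows. Finally, those identities express the equilibrium density of a trait through the eigenvalues of a Hessian. Eigenvalues have integer multiplicities, which is why the list is so short.

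## 2 Background

### 2.1 Evolvability and Transmission Functions

Evolvability ES maximizes either the variance (MaxVar) or the entropy (MaxEnt) of offspring behavior [1]. Altenberg [4] formulated evolvability through transmission functions, and Smith et al. [5] measured it by offspring fitness as a function of parent fitness. Gašperov and Đurasević [6] estimate long-term evolvability from a Markov chain on behaviors.

Population genetics postulates such chains directly. Examples are Kingman's house of cards, in which the child ignores the parent [7], the regression model of Zeng and Cockerham [8], and fitness-parameterized landscapes [9]. Our question is which chains can arise from an underlying genome. The theorems of [2] answer it for one application of a genetic operator, and are consistent with ours.

### 2.2 Isoparametric Functions and Diffusions

A smooth function $f$ is *isoparametric* if $|\nabla f|$ and $\Delta f$ are functions of $f$. It then maps Brownian motion to a Markov process. In $\mathbb R^d$ its level sets are hyperplanes, spheres or cylinders [10]. Münzner [11] and Terng [12] developed the theory in spheres and in Hilbert space.

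We borrow two ideas from that theory: the Riccati equation for the Hessian, and reflection at focal points. Its theorems do not apply directly, since our encodings are only measurable, are only approximately Markov, and are observed at a single mutation strength.

The Hermite, Laguerre and Jacobi diffusions are the one-dimensional diffusions with orthogonal polynomial eigenfunctions [13, 14]. That characterization assumes the polynomials and allows real parameters. Here the diffusion, the polynomials and the integrality are all conclusions.

## 3 Approach: Sustainable Transmission Functions

### 3.1 Formal Description

Behaviors form a standard Borel space $S$. A transmission function is a Markov kernel $P$ on $S$, and $Pg(x)=\int g(y)P(x,dy)$. We call $P$ **regular** if

- it has an invariant probability law $\pi$,
- it is compact on $L^2(\pi)$, and
- $P^mg\to\pi(g)$ in $L^2(\pi)$ for every $g\in L^2(\pi)$.

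Every finite irreducible aperiodic chain is regular. So is every chain with a positive, square-integrable transition density relative to its invariant law. Statements about $P$ hold up to $\pi$-null sets.

An *encoding* is any measurable map $B$ from genomes to $S$, such as a neural network followed by a simulator. A lineage is $\theta_t=\theta_0+\xi_1+\dots+\xi_t$, where the $\xi_i$ are i.i.d. and independent of the random founder $\theta_0$. Under *additive* mutation the genomes form any measurable abelian group, and the $\xi_i$ have any law. Under *Gaussian* mutation the group is $\mathbb R^d$ and $\xi_i\sim N(0,I)$. The mutation strength is absorbed into $B$.

**Definition.** $P$ is **sustainable** if, for every $N$, every $\varepsilon>0$ and every finite set of bounded measurable functions $g$, there are a genome space, an encoding and a lineage such that for all $t\le N$

$$
\big|\mathbb E\,g(B(\theta_t))-\pi(g)\big|\le\varepsilon,\qquad
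\mathbb E\,\Big|\mathbb E[g(B(\theta_{t+1}))\mid\theta_t]-Pg(B(\theta_t))\Big|\le\varepsilon. \tag{1}
$$

The second condition says that a typical *genome* has the offspring distribution that $P$ prescribes for its behavior. If $P$ is not sustainable, then some fixed horizon and accuracy defeat every encoding of every size.

The definition also covers two common settings. A lineage from one trained genome meets the first condition after a burn-in, whenever $P$ converges from that genome's behavior. And selecting one of $\lambda$ offspring per generation, by any rule, multiplies the second error by at most $\lambda^N$.

### 3.2 Necessary Conditions

**Theorem 1.** *If a regular $P$ is sustainable under additive mutation, then $PP^*=P^*P$ on $L^2(\pi)$. For each $k\ge3$, Lebesgue-almost every transmission function on $k$ behaviors is therefore not sustainable.*

For such $P$, write $T_s=(P^*P)^{s/2}$ and $\mathcal D=\{T_sg: s>0,\ g\text{ bounded}\}$.

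**Theorem 2.** *If a regular $P$ is sustainable under Gaussian mutation, there is a σ-algebra $\mathcal G$ on $S$, either trivial or atomless, such that*

$$Pg=U\,T_1\,\mathbb E_\pi[g\mid\mathcal G].$$

*Here $T_s$ is a reversible Markov semigroup, and $U$ is a measure-preserving automorphism of $L^\infty(\mathcal G)$ that commutes with it.*

*The generator $\mathcal L$ of $T_s$ is a diffusion. It preserves an algebra $\mathcal A\supset\mathcal D$, and*

$$\mathcal L\psi(h)=\psi'(h)\mathcal Lh+\tfrac12\psi''(h)\Gamma(h,h)$$

*for $h\in\mathcal A$ and smooth $\psi$ with bounded derivatives, where $\Gamma(h,u)=\mathcal L(hu)-h\mathcal Lu-u\mathcal Lh$.*

Thus $\mathcal G$ is the heritable part of behavior. The rest is drawn afresh in each child.

### 3.3 Classification for One Trait

The **classical chains** are the following Markov chains on intervals.

- **Hermite:** $z'=\gamma z+\sqrt{1-\gamma^2}\,\xi$, with $\xi$ standard normal and $0<\gamma<1$.
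- **Laguerre:** the sum of the squares of $p$ independent Hermite chains with the same $\gamma$, for an integer $p\ge1$. The equilibrium is $\chi^2_p$.
- **Jacobi:** $z=Y_1^2+\dots+Y_p^2$, where $Y$ is Brownian motion on the unit sphere of $\mathbb R^{p+q}$, sampled at a fixed time step, for integers $p,q\ge1$. The equilibrium is $\mathrm{Beta}(p/2,q/2)$.

We include the *reflected* versions. In these, each Hermite step is followed by $z\mapsto-z$, or each Jacobi step with $p=q$ is followed by $z\mapsto1-z$.

Say that $P$ has **one trait** if there is a bounded $g_0$ such that every $Pg$ is a measurable function of $Pg_0$. For example, a bounded real behavior has one trait whenever the offspring mean is strictly increasing in the parent's value.

**Theorem 3.** *Let $P$ be regular with one trait. Then $P$ is sustainable under Gaussian mutation if and only if one of the following holds.*

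1. *$P(x,\cdot)=\pi$, so that nothing is inherited.*
2. *There is a measurable $z:S\to\mathbb R$ such that $P$ moves $z$ by one step of a classical chain, and then draws the child's behavior from $\pi$ conditioned on the new value of $z$.*

### 3.4 Proof of Feasibility

The encodings are explicit. Sums of cosines of many genes give the Hermite and Laguerre chains. A long product of rotations, one per gene, gives the Jacobi chains. In the unreflected cases, one encoding satisfies (1) for all $t$ at once. The constructions are in supplemental section S5.

## 4 Consequences

We apply the theorems to idealized versions of the settings of [1]. Mutation is Gaussian throughout this section.

### 4.1 Switching Between Policies

**Corollary 4.** *A regular $P$ on countably many behaviors is sustainable if and only if $P(x,\cdot)=\pi$.*

*Proof.* The σ-algebra $\mathcal G$ has an atom, so it is trivial. The converse is in Theorem 3. ∎

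A switch between two policies therefore cannot keep flipping with a fixed probability in $(0,1)$, unless that probability is $1/2$.

### 4.2 2-D Locomotion

Let behavior be a final position in $[-1,1]$, inherited linearly as in the breeder's equation.

**Corollary 5.** *Let $P$ on $[-1,1]$ be regular and sustainable, with $\pi$ not a point mass. Suppose the offspring mean is $a+\gamma x$ with $\gamma\neq0$. Then $P$ is an affine image of a Jacobi chain, possibly reflected. Moreover:*

1. *The offspring variance, averaged over $\pi$, is at most $(1-\gamma^2)/2$. This is sharp.*
2. *The equilibrium is uniform on an interval if and only if $p=q=2$.*

*Proof.* The offspring mean is injective, so Theorem 3 applies and $\mathcal G$ is the full σ-algebra. The centered behavior is an eigenfunction of $P$, hence of $T_1$, so it is an orthogonal polynomial in $z$. It is injective almost everywhere, so it has degree one. Boundedness leaves only the Jacobi family.

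A $\mathrm{Beta}(p/2,q/2)$ variable rescaled into $[-1,1]$ has variance at most $2/(p+q+2)\le1/2$, with equality for $p=q=1$ and full range. The average offspring variance is $1-\gamma^2$ times this. The Beta law is uniform exactly when $p=q=2$. ∎

A symmetric forward–backward switch with the same $\gamma$ would have MaxVar score $1-\gamma^2$. Under these hypotheses only half of that is sustainable. For $\gamma>0$, the one-gene encoding $\cos(c\theta)$ attains the bound.

### 4.3 3-D Locomotion

Let behavior be a heading on the ring $\mathbb R/2\pi\mathbb Z$.

**Corollary 6.** *Suppose $P$ adds an independent increment that has a density, and $P$ is sustainable. Then either the increment is uniform, or for some $m\ge1$ its density is $2\pi/m$-periodic and $m$ times the increment is a wrapped normal variable.*

*Proof.* $P$ is regular by the Riemann–Lebesgue lemma. The characters that it does not annihilate span $L^2(\mathcal G)$, so they form a group. If this group is trivial, the increment is uniform.

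Otherwise let $e=e^{imx}$ generate it, with $\mathcal Le=-\lambda e$ and $Ue=e^{i\alpha}e$. From $e\bar e=1$ we get $\Gamma(e,\bar e)=2\lambda$ and $\Gamma(e,e)=-2\lambda e^2$. The chain rule gives $\mathcal Le^k=-\lambda k^2e^k$, so $Pe^k=e^{ik\alpha-\lambda k^2}e^k$. ∎

### 4.4 Several Traits

With several traits, the way mutational covariance depends on behavior is constrained.

**Proposition 7.** *Let $P$ be regular and sustainable, and let $f=(f^1,\dots,f^k)\in\mathcal D^k$. Let $O\subset\mathbb R^k$ be open and contained in the support of the law of $f$. Suppose $\Gamma(f^i,f^j)=M^{ij}(f)$ on $\{f\in O\}$, with $M$ smooth and positive definite. Then the metric $M^{-1}$ on $O$ has nonnegative sectional curvature.*

## 5 Discussion and Conclusion

Offspring diversity can be designed almost freely for one generation. For a regular one-trait rule that must persist under Gaussian mutation, the inherited dynamics are fixed by a family, a rate, at most two integers and a possible reflection. Additional network capacity can relabel the trait and add uninherited noise, but it cannot enlarge this list.

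Within this setting, richer evolvability needs further heritable state beyond the trait. Since $B$ is arbitrary, Theorems 1 and 2 also apply when such state is included in $S$, provided the enlarged chain is regular.

Several questions remain open. The proofs give no explicit horizon at which a forbidden rule fails. They do not cover rules without an equilibrium, such as Fisher's geometric model, and for several traits they give only necessary conditions. The constructions are abstract encodings, and whether Evolvability ES finds networks resembling them is an empirical question.

# Supplemental Information

Section S1 proves Theorem 1. Section S2 builds a calculus for the limit of large genomes, and S3 uses it to prove Theorem 2. Sections S4 and S5 prove Theorem 3, and S6 proves Proposition 7.

For the necessity proofs, fix a countable algebra $\mathcal T$ of bounded functions over $\mathbb Q$ that contains $1$, is preserved by $P$, and is dense in $L^2(\pi)$. Choose encodings $B_n$ so that, for each $g\in\mathcal T$, both errors in (1) tend to zero uniformly over $t\le2n$. No other test functions are used.

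## S1 Normality

The variance decomposition below is the one behind the correlation bound for partial sums in [15].

Let $g\in\mathcal T$ and $Y=g(B_n(\theta_n))$. Given $\theta_0$, this is a symmetric function of $\xi_1,\dots,\xi_n$. Take its orthogonal Hoeffding decomposition $Y=\sum_IY_I$, and put $v_k=\sum_{|I|=k}\mathbb EY_I^2$. Averaging out the last $m$ mutations keeps exactly the terms that avoid them. By symmetry,

$$
\mathbb E\big(\mathbb E[Y\mid\theta_{n-m}]\big)^2=\sum_kv_k\frac{\binom{n-k}{m}}{\binom nm}=\sum_kv_k(1-k/n)^m+O(m^2/n).
$$

By (1), the left side tends to $\|P^mg\|^2$. Taking $m=0,1,2$ and applying Cauchy–Schwarz gives

$$\|Pg\|^2\le\|g\|\,\|P^2g\|.$$

By density this holds on all of $L^2(\pi)$.

A compact operator with this property is normal [16], for the following reason. Let $s=\|P\|>0$, and let $E$ be the finite-dimensional space on which $P^*P=s^2$. For $g\in E$ the inequality gives $\|P^2g\|\ge s\|Pg\|$, so $Pg\in E$. Thus $P/s$ is an isometry of $E$ onto itself, and $P^*=s^2P^{-1}$ on $E$. So $E$ reduces $P$, and we repeat on $E^\perp$. By compactness, $P$ vanishes on what remains.

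For positive $k\times k$ stochastic matrices, $\pi$ is a rational function of the entries, so normality is an algebraic condition. It fails for $\frac1k\mathbf 1\mathbf 1^\top+\epsilon uv^\top$ when $u,v$ are orthonormal and orthogonal to $\mathbf 1$. Hence for $k\ge3$ it holds only on a null set. ∎

## S2 A Calculus for Large Genomes

From now on mutation is Gaussian.

### S2.1 The Limit Space

Let $\Omega_n$ carry the founder $\theta_0$ and an independent $w\sim N(0,nI)$. All derivatives act on $w$. For fixed $j\in\mathbb Z$ and large $n$, the behavior in generation $n+j$ is represented by

$$B_{n,j}=B_n\big(\theta_0+\sqrt{1+j/n}\;w\big).$$

Define the Ornstein–Uhlenbeck semigroup and its generator by

$$
Q_su(w)=\mathbb E\,u\Big(e^{-s/2n}w+\sqrt{n(1-e^{-s/n})}\,\xi\Big),\qquad
\mathcal L=\tfrac12\Delta-\tfrac1{2n}\,w\cdot\nabla .
$$

When $e^{-s/n}=(n+j)/(n+j+1)$, the function $Q_s(g\circ B_{n,j+1})$ is exactly the offspring average of $g$ for the genome in generation $n+j$. This value of $s$ tends to $1$. The spectral theorem gives $\|Q_s-Q_t\|_{2\to2}\le|\log(s/t)|$. So (1) yields

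$$\|Q_1(g\circ B_{n,j+1})-(Pg)\circ B_{n,j}\|_2\to0\qquad(g\in\mathcal T).\tag{2}$$

Fix a nonprincipal ultrafilter, and take all limits in $n$ along it. Consider all sequences $(u_n)$ of functions on $\Omega_n$ that are bounded in every $L^r$, $r<\infty$. Their finite joint laws converge. By Kolmogorov's theorem they define random variables on one probability space $\Omega$.

Moments and continuous functions of polynomial growth pass to the limit, and these variables are dense in $L^2(\Omega)$. By truncation and a diagonal choice, each bounded variable on $\Omega$ is represented by a sequence with the same bound.

The $Q_s$ induce positive semidefinite Markov operators on $L^2(\Omega)$. They form a semigroup that is norm-continuous for $s>0$, so $Q_s=Q_1^s$.

The map $g\mapsto(g\circ B_{n,j})$ preserves products and expectations on $\mathcal T$, and therefore joint laws. It extends to an isometry $\iota_j:L^2(\pi)\to L^2(\Omega)$ that preserves joint laws. Equation (2) becomes

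$$Q_1\iota_{j+1}=\iota_jP.\tag{3}$$

### S2.2 Smooth Sequences

Tensors carry the Hilbert–Schmidt norm $|\cdot|$, and $\mathcal L$ acts on them componentwise. Call a sequence of tensor fields **smooth** if every finite string of the operations $\nabla,\mathcal L$ applied to it gives a sequence bounded in every $L^r$, $r<\infty$. Call a smooth sequence **null** if its $L^2$ norm tends to zero.

**Lemma S1.**

(a) *If $|u_n|\le C$, then $(Q_su_n)$ is smooth, and $|\nabla^kQ_su_n|\le C\sqrt{k!}\,s^{-k/2}$.*

(b) *Smooth sequences are closed under $\nabla$, $\mathcal L$, sums, and products of two tensors with any contractions between the two. Smooth scalars are closed under composition with smooth functions having bounded derivatives.*

(c) *If $A$ is null, then so are $\nabla A$, $\mathcal LA$, and the products in (b) of $A$ with any smooth sequence.*

(d) *Let $f$ be a smooth $\mathbb R^k$-valued sequence, with $k$ fixed, and let $O\subset\mathbb R^k$ be open. If $A$ is smooth and $|A|=0$ on the event $\{f\in O\}$ of $\Omega$, then $|\nabla A|=|\mathcal LA|=0$ on that event.*

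*Proof.* (a) Differentiating the Gaussian kernel expresses $\nabla^kQ_sv$ through Hermite coefficients. Bessel's inequality and $n(e^{s/n}-1)\ge s$ then give

$$|\nabla^kQ_sv|^2\le k!\,s^{-k}\,Q_s(v^2).$$

Every symmetric Markov semigroup extends to a holomorphic contraction semigroup on $L^r$, $1<r<\infty$, in a sector depending only on $r$ [17, Ch. III]. So $v=\mathcal L^mQ_{s/2}u_n$ is bounded in each $L^r$, uniformly in $n$. The displayed inequality, at time $s/2$, now bounds $\nabla^k\mathcal L^mQ_su_n$. Other orders of the operations reduce to this one, since $\nabla\mathcal L=(\mathcal L-\frac1{2n})\nabla$.

(b) A contraction between $A$ and $A'$ has norm at most $|A||A'|$. Apply Hölder's inequality, the chain rule, and

$$\mathcal L(A\otimes A')=\mathcal LA\otimes A'+A\otimes\mathcal LA'+\textstyle\sum_i\partial_iA\otimes\partial_iA'.$$

(c) We have $\mathbb E|\nabla A|^2=-2\,\mathbb E\langle A,\mathcal LA\rangle$ and $\mathbb E|\mathcal LA|^2=\mathbb E\langle A,\mathcal L^2A\rangle$. Both tend to zero. By interpolation $A\to0$ in every $L^r$, which handles products.

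(d) For $\chi\in C_c^\infty(O)$, the sequence $\chi(f)A$ is null. Apply (c), taking $\chi=1$ near any given compact subset of $O$. ∎

Identities between smooth sequences that hold in the limit may therefore be differentiated.

## S3 Proof of Theorem 2

**The decomposition.** By Theorem 1, $P$ has an orthonormal basis of complex eigenfunctions. If $Pe=\lambda e$, then (3) gives $\|Q_1^m\iota_je\|=|\lambda|^m\|e\|$. Expanding the square shows that $(Q_1^2-|\lambda|^2)\iota_je=0$. Hence

$$Q_s\iota_j=\iota_jT_s\qquad(s>0).$$

So $T_s$ is a symmetric Markov semigroup. By regularity, $T_sg\to\pi(g)$ as $s\to\infty$.

As $s\to0$, $T_s$ tends strongly to the orthogonal projection onto $(\ker P)^\perp$. This projection preserves positivity and constants, so it is a conditional expectation $\mathbb E_\pi[\,\cdot\mid\mathcal G]$ [18].

On $L^2(\mathcal G)$, polar decomposition gives $P=UT_1$, with $U$ unitary and commuting with $T_s$. By (3), $\iota_1T_1=\iota_0UT_1$, so $\iota_1=\iota_0U$ on $L^2(\mathcal G)$. Thus $U$ preserves joint laws and is an automorphism. In particular, $Pg\in\mathcal D$ for bounded $g$.

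**The diffusion property.** Let $\mathcal A$ consist of those $h\in L^2(\pi)$ for which $\iota_0h$ is represented by a smooth sequence. We identify $h$ with that sequence. By Lemma S1, $\mathcal A$ is an algebra containing $\mathcal D$.

For $h\in\mathcal A$,

$$\|(Q_sh-h)/s-\mathcal Lh\|_2\le s\|\mathcal L^2h\|_2 .$$

The range of $\iota_0$ is closed and $Q_s$-invariant. So $\mathcal Lh\in\mathcal A$, and $\mathcal L$ agrees on $\mathcal A$ with the generator of $T_s$. In particular $T_sh\to h$, so $h$ is $\mathcal G$-measurable.

The chain rule passes to the limit, as do the identities

$$\Gamma(h,u)=\nabla h\cdot\nabla u,\qquad \int\Gamma(h,u)\,d\pi=-2\int u\,\mathcal Lh\,d\pi.\tag{4}$$

Write $\Gamma(h)=\Gamma(h,h)$. We will also use

$$|\Gamma(\Gamma(h),h)|=2|\nabla^2h(\nabla h,\nabla h)|\le2|\nabla^2h|\,\Gamma(h).\tag{5}$$

**Lemma S2.** *Let $g$ be bounded and $s>0$. On the set $Z=\{\Gamma(T_sg)=0\}$, we have $T_tg=\pi(g)$ for every $t>0$.*

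*Proof.* We first prove two facts for every $h\in\mathcal A$.

(i) $\Gamma(h)=0$ on each level set $\{h=c\}$. Take $u=\arctan((h-c)/\epsilon)$ in (4). This gives $\int_{h=c}\Gamma(h)\,d\pi=O(\epsilon)$.

(ii) $\mathcal Lh=0$ on $\{\Gamma(h)=0\}$. Put $a=\Gamma(h)$, and choose $\chi\in C_c^\infty(\mathbb R)$ with $\chi(0)=1$. By (4),

$$
-2\int\chi(a/\epsilon)(\mathcal Lh)^2\,d\pi=\int\chi(a/\epsilon)\,\Gamma(\mathcal Lh,h)\,d\pi+\int\mathcal Lh\;\frac{\chi'(a/\epsilon)}{\epsilon}\,\Gamma(a,h)\,d\pi .
$$

Both terms on the right tend to zero by dominated convergence. For the first, $\Gamma(\mathcal Lh,h)=0$ where $a=0$. For the second, use (5) and note that $\chi'(a/\epsilon)\,a/\epsilon$ is bounded and tends to zero pointwise.

Alternating (ii) and (i) shows that $\mathcal L^mT_sg=0$ on $Z$ for every $m\ge1$. The map $t\mapsto 1_ZT_tg$ is real-analytic from $(0,\infty)$ to $L^2$, so it is constant. Let $t\to\infty$. ∎

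Finally, suppose $A$ is an atom of $\mathcal G$. Then $T_11_A$ is constant on $A$, so $\Gamma(T_11_A)=0$ there by (i). Lemma S2 with $t\to0$ gives $\pi(A)=1$. Thus $\mathcal G$ is trivial or atomless, which completes Theorem 2. ∎

## S4 Theorem 3: Necessity

If $\mathcal G$ is trivial, we are in case 1. Otherwise put $f=Pg_0\in\mathcal D$. The range of $P$ is dense in $L^2(\mathcal G)$, so $f$ generates $\mathcal G$. Let $\mu$ be the law of $f$, and regard elements of $\mathcal A$ as functions of $y=f$.

### S4.1 The Trait Lives on One Smooth Interval

Since $\mathcal G$ is atomless, the level sets of $f$ are null. Lemma S2 therefore gives $\Gamma(f)>0$ almost everywhere.

For $h,u\in\mathcal A$, apply (4) to $h$ and $\psi(f)u$, for all $\psi\in C_c^\infty(\mathbb R)$. This identifies the distributional derivative of the measure $u\,\Gamma(h,f)\,\mu$. Integrating it gives

$$
u\,\Gamma(h,f)\,d\mu=\Big(\int_{(-\infty,y]}\big[\Gamma(u,h)+2u\,\mathcal Lh\big]\,d\mu\Big)\,dy.\tag{6}
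$$

Taking $u=1$ and $h=f$ shows that $\mu$ is absolutely continuous. Taking $u=1$ in general gives

$$\Gamma(h,f)\,d\mu=k_h\,dy,\qquad k_h(y)=2\int_{-\infty}^y\mathcal Lh\,d\mu .$$

The *flux* $k_h$ is continuous and has compact support.

Let $O$ be the union of the open sets $\{k_h>0\}$ over $h\in\mathcal D$. It is nonempty because $\Gamma(f)>0$. Let $J$ be a component of $O$, and note that $\mu(J)>0$. Since $\mathcal D=-\mathcal D$, every $k_h$ with $h\in\mathcal D$ vanishes at both ends of $J$. Thus $\int_JT_sg\,d\mu$ does not depend on $s$. Taking $g=1_J(f)$ and comparing $s\to0$ with $s\to\infty$ gives $\mu(J)=1$.

Now work on a subinterval where $k_h>0$ for some $h\in\mathcal D$. There $\mu$ is equivalent to Lebesgue measure, and $\Gamma(h)>0$ almost everywhere. By (6), each $u\in\mathcal A$ has a locally absolutely continuous version with

$$k_h\,du=\Gamma(u,h)\,d\mu .$$

In particular, $h$ is strictly increasing and can serve as a coordinate. In this coordinate,

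$$
d\mu=\frac{k_h\,dh}{\Gamma(h)},\qquad \frac{du}{dh}=\frac{\Gamma(u,h)}{\Gamma(h)},\qquad \frac{dk_h}{dh}=\frac{2k_h\,\mathcal Lh}{\Gamma(h)}.\tag{7}
$$

By (5) and Lemma S1(a), $\Gamma(h)$ is Lipschitz in $h$. It cannot vanish, since then $\mu$ would have infinite mass. Iterating (7) shows that $k_h$ and every $u\in\mathcal A$ are $C^\infty$ functions of $h$.

Define arclength by $dx=dh/\sqrt{\Gamma(h)}$. The chain rule and Lemma S1(d) give $\Gamma(u,v)=u'v'$, where primes denote $d/dx$. So $dx$ does not depend on the choice of $h$, and $x$ maps $J$ onto an open interval $(\alpha,\beta)$. By (7) and the chain rule, there is a smooth positive density $\rho$ such that

$$
d\mu=\rho\,dx,\qquad \mathcal Lu=\frac{(\rho u')'}{2\rho},\qquad k_u=\rho u'\qquad(u\in\mathcal A).\tag{8}
$$

Because $\mu(J)=1$, the flux $\rho u'$ tends to zero at both ends.

### S4.2 The Density Is Entire, with Only Real Zeros

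Fix a small interval $I$ with closure in $(\alpha,\beta)$. Choose $X\in\mathcal A$ equal to $x$ on $I$, and put $H=\nabla^2X$.

On $\{x\in I\}$ we have $|\nabla X|^2=1$. Differentiating once and then twice, as Lemma S1(d) permits, gives

$$H\,\nabla X=0,\qquad \nabla_{\nabla X}H=-H^2.\tag{9}$$

Bochner's identity on $\Omega_n$ reads

$$\mathcal L|\nabla X|^2=\operatorname{tr}H^2+2\,\nabla X\cdot\nabla\mathcal LX+|\nabla X|^2/n .$$

By (8), $\mathcal LX=\frac12(\log\rho)'$ on $I$. In the limit, therefore, $\operatorname{tr}H^2=-(\log\rho)''$ there.

For $k\ge2$, the scalar $\operatorname{tr}H^k$ is smooth, being a contraction between $H$ and $H^{k-1}$. By (9), its derivative along $\nabla X$ is $-k\operatorname{tr}H^{k+1}$. Induction gives, on $\{x\in I\}$,

$$\operatorname{tr}H^k=s_k(x):=\frac{(-1)^{k-1}}{(k-1)!}\,(\log\rho)^{(k)}(x)\qquad(k\ge2).$$

For each $n$, $H$ is a real symmetric matrix. So $(s_k(x))_{k\ge2}$ is a coordinatewise limit of power sums of finite lists of real numbers. This holds for almost every $x$, and hence by continuity for every $x$.

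Order each list by decreasing modulus and pass to a diagonal subsequence. The sums of squares are bounded, so the $i$th entries are $O(i^{-1/2})$, and the tails are negligible when $k\ge3$. We obtain real numbers $\kappa_i$ and $c\ge0$ with

$$s_2(x)=c+\sum_i\kappa_i^2,\qquad s_k(x)=\sum_i\kappa_i^k\quad(k\ge3).$$

In particular $|s_k|\le s_2^{k/2}$, so $\log\rho$ is real-analytic. Summing its Taylor series gives

$$\rho(x+t)=\rho(x)\,e^{bt-ct^2/2}\prod_i(1+\kappa_it)\,e^{-\kappa_it}.\tag{10}$$

Thus $\rho$ is the restriction of an entire function of order at most two with only real zeros.

The first identity in (9) also gives $h^{(k)}=\nabla^kh(\nabla X,\dots,\nabla X)$. By Lemma S1(a), every $h\in\mathcal D$ therefore has bounded derivatives on $(\alpha,\beta)$ and extends to an entire function.

### S4.3 The Density Is Symmetric about Each Finite End

Place a finite end at $x=0$, with the interval to its right. By (10), $\rho$ vanishes there to some order $p-1$, where $p\ge1$ is an integer.

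Let $\mathcal A_0$ be the smallest algebra that contains $\mathcal D$ and is closed under $\mathcal L$. It is then closed under $\Gamma$. Its elements are meromorphic and lie in every $L^r(\rho\,dx)$, so they are analytic at $0$.

Every $u\in\mathcal A_0$ has $u'(0)=0$. For $p=1$, this is the vanishing of the flux. For $p>1$, it holds because $\mathcal Lu$ has no pole.

If $u-u(0)$ has leading term $x^k$ with $k\ge2$, then $\mathcal Lu$ has leading term $\frac12k(k+p-2)x^{k-2}$. Repeating this has two consequences. No element has odd leading order, since we would reach order one. And some element has the form $v=x^2/2+O(x^3)$.

We claim that all elements are even. Otherwise, let $k$ be the least odd exponent that occurs in any of their Taylor series. There is then an element $u$ with an $x^k$ term and no constant or quadratic term:

- If $v$ has coefficient $a\ne0$ at $x^k$, take $u=\Gamma(v)-2v$. Its coefficient there is $2(k-1)a$.
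- Otherwise, take any element with an $x^k$ term, and subtract a constant and a multiple of $v$.

The powers $v^2,v^3,\dots$ have no odd terms of degree at most $k$. Subtracting multiples of them removes every term of $u$ below $x^k$. This leaves an element of odd leading order, a contradiction.

Hence $\rho'/\rho=(2\mathcal Lv-v'')/v'$ is odd, and $\rho(-x)=(-1)^{p-1}\rho(x)$.

### S4.4 The Three Families

*No finite end.* The product (10) has no zeros. By integrability, $\rho$ is Gaussian.

*One finite end.* By symmetry, the only possible zero is at the end. So $\rho\propto x^{p-1}e^{-cx^2/2}$ on $(0,\infty)$, with $c>0$.

*Two finite ends, $0$ and $\ell$.* Let the orders of vanishing be $p-1$ and $q-1$. The two symmetries make $\rho$ periodic and determine all of its zeros. Divide $\rho$ by

$$\sin^{p-1}(\pi x/2\ell)\,\cos^{q-1}(\pi x/2\ell).$$

The quotient is zero-free, periodic, positive on $\mathbb R$, and of order at most two. By Hadamard's theorem it is constant.

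In these three cases, let $z$ be respectively the standardized $x$, $cx^2$, and $\sin^2(\pi x/2\ell)$. The operator in (8) is then the Hermite, Laguerre or Jacobi operator. Each has a complete orthogonal system of polynomial eigenfunctions $e_k(z)$, with distinct eigenvalues $-\lambda_k$ [14, §2.7].

Let $g$ be bounded and $\mathcal G$-measurable, and put $h=T_sg$. The boundary terms $\rho h'e_k$ and $\rho he_k'$ vanish. At a finite end this follows from zero flux and $z'=0$. At an infinite end it follows from Gaussian decay. Integration by parts gives

$$\tfrac d{ds}\langle T_sg,e_k\rangle=-\lambda_k\langle T_sg,e_k\rangle .$$

So $T_s$ is the classical semigroup.

Finally, $U$ commutes with $T_s$, so $Ue_1=\pm e_1$. The function $e_1$ is affine in $z$ and generates $\mathcal G$. The plus sign makes $U$ the identity. The minus sign requires $e_1$ to have a symmetric law, which happens only for Hermite and for Jacobi with $p=q$. In those cases $U$ is the reflection. The formula in Theorem 2 now gives case 2. ∎

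## S5 Theorem 3: Sufficiency

We first treat an unreflected classical chain $K$ with equilibrium $\pi_K$. Each encoding below is periodic in every gene, and $\theta_0$ is uniform on a period cell. The errors in (1) then do not depend on $t$.

**Hermite and Laguerre.** Put

$$Z_d=\sqrt{2/d}\,\sum_{i=1}^d\cos(c\theta_i),\qquad e^{-c^2/2}=\gamma,$$

where $\theta_i$ now denotes the $i$th gene. Given $\theta$, the child's value is a sum of independent terms of size $O(d^{-1/2})$. Its mean is $\gamma Z_d$. Its variance tends in probability to $1-\gamma^2$, by the law of large numbers.

By the central limit theorem, both errors in (1) tend to zero for bounded Lipschitz tests. Summing the squares of $p$ such values, on disjoint blocks of genes, gives the Laguerre chain for smooth compactly supported tests.

**Jacobi.** This construction is a randomized finite version of the parallel transport map of [19].

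Let $W_1,\dots,W_d$ be independent Haar conjugates of a generator of planar rotation in $\mathbb R^{p+q}$. Put $\delta=\sqrt{\kappa/d}$ and

$$R_i(\theta)=e^{\delta\theta_1W_1}\cdots e^{\delta\theta_iW_i}.$$

Then

$$
R_d(\theta+\xi)=e^{\delta\xi_1\widetilde W_1}\cdots e^{\delta\xi_d\widetilde W_d}\,R_d(\theta),\qquad \widetilde W_i=R_{i-1}W_iR_{i-1}^{-1}.
$$

Since $R_{i-1}$ depends only on the earlier generators, for fixed $\theta$ the $\widetilde W_i$ are again i.i.d. with the same law.

Let $D_i$ be differentiation along the rotation $\widetilde W_i$, acting on spherical polynomials of bounded degree. Averaging over $\xi$ acts on this finite-dimensional space as a product of the matrices $\exp(\kappa D_i^2/2d)$. The law of large numbers, applied on consecutive blocks, shows that this product tends in probability to $\exp(\kappa\,\mathbb E D_1^2/2)$. By rotation invariance, $\mathbb ED_1^2$ is a positive multiple of the spherical Laplacian. Choose $\kappa$ to obtain the required time step.

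Fix a unit vector $v$, and let $Z_d$ be the sum of the squares of the first $p$ coordinates of $R_d(\theta)v$. By averaging over $\theta$, we can fix the $W_i$ for each $d$ so that the second error in (1) tends to zero for every polynomial test. Parent and child have the same law, so $\mathbb E\,e_k(Z_d)\to0$ for each $k\ge1$. Hence the law of $Z_d$ tends to $\pi_K$.

**Measurable tests.** In all three cases $Z_d$ is real-analytic and, for large $d$, nonconstant. So its law is atomless. Compose $Z_d$ with the increasing map that makes its law exactly $\pi_K$. This changes it by $o(1)$ in probability, and so preserves the conclusions above.

The first error is now zero. The second changes by at most $2\|g-g'\|_{L^1(\pi_K)}$ when $g$ is replaced by $g'$. By density, it tends to zero for every bounded measurable $g$.

**Uninherited noise.** Add a gene $\theta_*$, initially uniform on $[0,1]$. Let $u$ be the fractional part of $M\theta_*$, for an integer $M$. Given any parent, the child's $u$ tends to the uniform law in total variation as $M\to\infty$.

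Choose a measurable $\Psi$ such that $\Psi(z,\cdot)$ maps the uniform law to $\pi(\cdot\mid z)$, and set $B=\Psi(Z_d,u)$. This realizes case 2 without reflection. Using $u$ alone realizes case 1.

**Reflection.** Add $m$ genes that start at zero. For large $m$, their mean square rounds to $t$ for every $t\le N+1$, with probability close to one. Reflect $Z_d$ whenever this rounded value is odd. The reflection preserves $\pi_K$ and commutes with $K$, so this realizes the reflected chain. ∎

## S6 Proof of Proposition 7

The argument carries O'Neill's formula [20] through the limit.

Fix a point of $O$ and a tangent plane there. Compose $f$ with normal coordinates at that point, smoothly cut off, so that the first two axes span the plane. At the point, $M=I$ and $\partial M=0$, and the sectional curvature $K$ satisfies

$$2K=\partial_2^2M^{11}+\partial_1^2M^{22}-2\,\partial_1\partial_2M^{12}.$$

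By Lemma S1(d), the difference $\nabla f^i\cdot\nabla f^j-M^{ij}(f)$ and its first two derivatives vanish in the limit near the point. The point lies in the support. So we can choose points of the spaces $\Omega_n$, along a subsequence, at which $f$ tends to it and all these errors tend to zero. The derivatives of $f$ are uniformly bounded by Lemma S1(a). The following identities hold up to $o(1)$ at the chosen points.

The vectors $e_i=\nabla f^i$ are orthonormal. Put $H^i=\nabla^2f^i$. The first derivative gives $H^ie_j+H^je_i=0$. The second gives

$$
\partial_a\partial_bM^{ij}=\nabla^3f^i(e_j,e_a,e_b)+\nabla^3f^j(e_i,e_a,e_b)+\langle H^ie_a,H^je_b\rangle+\langle H^ie_b,H^je_a\rangle .
$$

On substituting into the formula for $K$, the third derivatives cancel. What remains is $2K=6|H^1e_2|^2+o(1)$, so $K\ge0$. ∎
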